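# Exponential convergence of an hp interior point method with a fixed barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear quadratic optimal control problems for $-\Delta+c_0$ on a polygon, with distributed control, constant box constraints and an analytic target. The boundary of the active set is assumed to be a regular level set of the adjoint state that does not meet the boundary of the domain. We prove that the parameter of the logarithmic barrier need not be driven to zero. Away from this interface, a weighted sum of the first $M$ derivatives of the central path at one fixed parameter approximates the optimal state and adjoint with error $C\exp(-cM^{1/6})$. We then discretize with $N$ unknowns on $hp$ meshes graded only at the corners. In exact arithmetic, one barrier problem, a sequence of linear solves with its Newton matrix, and a local postprocessing yield the control with error $C\exp(-cN^{1/18})$. The postprocessing needs the location of the interface only to a fixed accuracy. For Neumann boundary conditions the results include bang-bang controls.

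**Keywords.** Optimal control, control constraints, central path, $hp$-finite elements, exponential convergence, analytic continuation.

**MSC classification.** 49M37, 90C51, 65N30, 65B05, 35R35

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with boundary $\Gamma$. Our subject is the problem

$$
(P)\quad\begin{cases}\text{minimize } J(u,y):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\\ \text{subject to}\quad Ay=u,\qquad u_a\le u\le u_b\ \text{ a.e. in }\Omega.\end{cases}
$$

The bounds $u_a<u_b$ are constants, $\nu\ge0$, and $y_d$ is real analytic in a neighborhood of $\bar\Omega$. The operator $A=-\Delta+c_0:Y\to Y^*$ carries Dirichlet conditions ($Y=H_0^1(\Omega)$, $c_0\ge0$) or Neumann conditions ($Y=H^1(\Omega)$, $c_0>0$).

Along the boundary $\Sigma$ of the active set, the optimal control has a kink if $\nu>0$ and a jump if $\nu=0$. Accordingly, the published error estimates for (P) that we know of have a fixed algebraic order, see [4, 11, 16, 18]. Exponential convergence of $hp$-FEM has been proved for boundary controls with finitely many kinks [22], and for semilinear equations with polynomial nonlinearity [9].

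Wachsmuth and Wurst [21] proposed combining $hp$-FEM with an interior point method, because the barrier problems have smooth optimality systems. Like other interior point methods in function space [20, 23], theirs sends the barrier parameter $\mu$ to zero. The kink then reappears and the mesh has to be refined along $\Sigma$. No rate in terms of the number of unknowns is proved in [21].

We show that the limit $\mu\searrow0$ can be avoided altogether. Suppose that $\Sigma$ is a regular level set of the adjoint state and $\Sigma\cap\Gamma=\emptyset$ (Assumption 2.3). Fix any $\mu_0>0$.

- On compact sets disjoint from $\Sigma$, a linear combination of the derivatives of order at most $M$ of the central path at $\mu_0$ gives the optimal state and adjoint up to $C\exp(-cM^{1/6})$ (Theorem 4.3).
- The derivatives may be taken from a discrete barrier problem of the type used in [21], on a mesh that ignores $\Sigma$. They are computed with a single Newton matrix. The error is $C\exp(-cN^{1/18})$ for $N$ unknowns (Theorem 5.3).
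- A postprocessing on finitely many fixed discs recovers the control at the same rate. The error is measured in $L^\infty(\Omega)$ if $\nu>0$, and by the location of the jump if $\nu=0$ (Theorem 5.4).

The first two estimates are locally uniform in $\nu$. In particular, they do not deteriorate as $\nu\searrow0$ if the bang-bang limit satisfies the assumption.

Extrapolation of barrier trajectories is classical in finite dimensions, see [6] and, recently, [10]. For nondegenerate analytic problems the path is then analytic at $\mu=0$. This fails in function space. The closest earlier works [1, 3] determine the leading term of the path, and errors of size $\mu|\ln\mu|$ occur. Our substitute for analyticity is Theorem 3.6. Up to an error $e^{-c/r}$, the path continues to the part $|\mu|(1+|\arg\mu|)^2\lesssim r^2$ of the Riemann surface of the logarithm. This region is large enough to make extrapolation to zero exponentially accurate.

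Several ideas are borrowed. Domains of this kind come from Ilyashenko's work on Dulac maps [12]. We fix the interface by a partial hodograph transform [13] and obtain tangential analyticity by the parameter trick [2]. Fourier truncation of an ill-posed evolution is used in the manner of exponential averaging [14]. The postprocessing is a polynomial extrapolation as in [5], and is related to the removal of the Gibbs phenomenon [8].

The results are theoretical. The exponents are small, the constants depend on the problem, and the formulas require extended precision. We report no numerical experiments.

Section 2 introduces the central path and Section 3 continues it to complex parameters. Section 4 derives the summation formula. Section 5 treats the discretization and the recovery of the control.

**Notation.** We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $a(\cdot,\cdot)$ is the bilinear form of $A$. The space
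$$\mathcal X:=\{v\in Y\mid Av\in L^4(\Omega)\},\qquad\|v\|_{\mathcal X}:=\|Av\|_{L^4(\Omega)},$$
embeds into $W^{2,4}_{loc}(\Omega)\subset C^1(\Omega)$ and into $C^{0,\alpha}(\bar\Omega)$ for some $\alpha\in(0,1)$. Function spaces are complexified where necessary. The letters $b,c,C$ denote positive constants that may change from line to line.

## 2 The barrier problem and central path

For $\mu>0$, the barrier problem $(P_\mu)$ arises by adding $-\mu\int_\Omega\ln(u-u_a)+\ln(u_b-u)\,dx$ to $J$. The function
$$\beta_\mu(u):=\nu u-\frac{\mu}{u-u_a}+\frac{\mu}{u_b-u}$$
maps $(u_a,u_b)$ increasingly onto $\mathbb R$. Let $P_\mu$ be its inverse.

We call $\nu u_a$ and $\nu u_b$ the *critical levels*. Set $P_0(t)=u_a$ below them, $P_0(t)=u_b$ above them, and $P_0(t)=t/\nu$ in between. For $\nu=0$, the value $P_0(0)$ may be any point of $[u_a,u_b]$.

With $w$ denoting the negative of the adjoint state, the optimality systems of $(P_\mu)$ and (P) read
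$$Ay=P_\mu(w),\qquad Aw=y_d-y,\qquad u=P_\mu(w).\tag{2.1}$$
For each $\mu\ge0$ there is a solution $v_\mu=(y_\mu,w_\mu)\in\mathcal X^2$. It is unique because $P_\mu$ is monotone. We also write $v_0=(y^*,w^*)$, and $u^*$ is the optimal control.

**Lemma 2.1.** *Let $\nu$ range over a bounded subset of $[0,\infty)$.*

*(a) For real $t$, the function $\mu\mapsto P_\mu(t)$ extends holomorphically to $\operatorname{Re}\mu>0$. Its values lie in the disc with diameter $[u_a,u_b]$.*

*(b) Let $t'\in\mathbb R$ have distance at least $d\in(0,1]$ from the critical levels. Then $P_\mu(t)$ extends holomorphically to $|t-t'|<cd$, $|\mu|<cd^2$, and there*
$$|P_\mu(t)-P_0(t)|\le C|\mu|/d.$$
*Moreover, $P_\mu(\nu u_a-d)-u_a$ and $u_b-P_\mu(\nu u_b+d)$ are of the form $\mu\,\vartheta(\mu)/d$ with $|\vartheta-1|\le\frac12$.*

*Proof.* Put $D=u_b-u_a$.

(a) Write $u=\frac12(u_a+u_b)+\frac D2\zeta$. For $\zeta=e^{i\theta}\ne\pm1$ we have
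$$\operatorname{Im}\beta_\mu(u)=\frac{\nu D}{2}\sin\theta+\frac{2\operatorname{Re}\mu}{D\sin\theta}\ne0.$$
The polynomial $(1-\zeta^2)(\beta_\mu(u)-t)$ does not vanish at $\zeta=\pm1$ either. Hence its number of zeros in the unit disc is independent of $t$, $\nu$ and $\mu$. For $t=\nu=0$ the polynomial is $4\mu\zeta/D$, so this number is one. A simple zero depends holomorphically on $\mu$.

(b) If $t'$ lies between the critical levels, we apply the contraction principle to
$$u=\nu^{-1}\Big(t+\frac\mu{u-u_a}-\frac\mu{u_b-u}\Big)\qquad\text{on }|u-t'/\nu|\le \frac d{2\nu}.$$
If $t'$ lies below them, we put $e=u-u_a$ and apply it to
$$e=\frac{\mu}{\nu u_a-t+\nu e+\mu/(D-e)}\qquad\text{on }|e|\le c'd,$$
with $c'$ small and $c\ll c'$. In both cases the Lipschitz constant is $O(|\mu|/d^2)$, and the claims can be read off from the equations. The third case is symmetric. $\square$

Split a bounded interval $I$ at distance $C\sqrt{|\mu|}$ from the critical levels. Lemma 2.1 then gives
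$$\|P_\mu-P_0\|_{L^4(I)}\le C|\mu|^{1/8}\qquad\text{for small }\mu\text{ with }\operatorname{Re}\mu>0.\tag{2.2}$$

**Lemma 2.2.** *Let $g\ge0$ be a bounded function on $\Omega$, or a bounded density on finitely many closed $C^1$ curves in $\Omega$. Then $(\dot y,\dot w)\mapsto(A\dot y-g\dot w,\ A\dot w+\dot y)$ is an isomorphism from $Y^2$ onto $(Y^*)^2$.*

*Proof.* The coupling terms are compact. An element of the kernel satisfies $\langle g\dot w,\dot w\rangle+\|\dot y\|_{L^2}^2=0$. Thus $\dot y=0$, and then $\dot w=0$. $\square$

If $g$ is a function, the same map is an isomorphism from $\mathcal X^2$ onto $L^4(\Omega)^2$. By the implicit function theorem, $\mu\mapsto v_\mu\in\mathcal X^2$ is therefore holomorphic near every $\mu>0$, locally uniformly in $\nu\ge0$.

**Assumption 2.3.** For the parameter $\nu=\bar\nu\ge0$, the interface
$$\Sigma:=\{x\in\bar\Omega\mid w^*(x)\in\{\bar\nu u_a,\bar\nu u_b\}\}$$
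does not meet $\Gamma$, and $\nabla w^*\ne0$ on $\Sigma$.

**Remark 2.4.** The assumption is stable under perturbations of $y_d$ in $L^4(\Omega)$. Indeed, the states are uniformly bounded and depend Lipschitz continuously on $y_d$ in $L^2(\Omega)$, so $w^*\in\mathcal X$ depends continuously on $y_d$.

For Dirichlet conditions with $\bar\nu>0$ and $u_a,u_b\ne0$, the assumption also holds for an $L^4$-dense set of analytic targets. By Sard's theorem, $\tau w^*$ satisfies it for almost all $\tau$ near $1$. This function belongs to the target $A^{-1}P_0(\tau w^*)+\tau(y_d-y^*)$, which is close to $y_d$ and can be approximated by polynomials.

For $\bar\nu=0$ the assumption excludes Dirichlet conditions. Examples with Neumann conditions are obtained by prescribing $w^*$ and approximating the resulting target in the same way.

## 3 Continuation of the central path

From now on Assumption 2.3 is in force. We write $\bar y,\bar w,\bar P$ for $y^*,w^*,P_0$ at $\nu=\bar\nu$. We fix a compact set $\Omega_0\subset\bar\Omega\setminus\Sigma$ and put $E:=C(\Omega_0;\mathbb C^2)$.

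The parameter $\nu\ge0$ satisfies $|\nu-\bar\nu|\le\delta$, where $\delta>0$ will be decreased finitely many times. Constants may depend on $\Omega_0$, but not on $\nu$.

### 3.1 Fixing the interface

Interior regularity gives $\bar w\in W^{4,4}_{loc}\subset C^3$. Hence $\Sigma$ consists of finitely many disjoint closed curves. We describe the constructions near one of them, on which $\bar w=\bar t$. They are carried out near all curves simultaneously, in disjoint neighborhoods.

Let $\gamma:\mathbb T\to\Sigma$ parametrize the curve. For small $\xi_0$, the map $(s,\xi)\mapsto\gamma(s)+\xi\nabla\bar w(\gamma(s))$ embeds $\mathbb T\times[-\xi_0,\xi_0]$ into $\Omega\setminus\Omega_0$. Approximating $\gamma$ and $\nabla\bar w\circ\gamma$ in $C^1$ by trigonometric polynomials gives an analytic embedding $X$. Its image, the *tube*, contains the curve in its interior, and $\partial_\xi\bar w>0$ on it.

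Choose a smooth function $\chi$ with $0\le\chi\le1$ that is supported in the interior of the tube and equals $1$ near the curve. For small $t_0>0$, we have $\chi=1$ on the *strip* $\mathcal S$ of all points of the tube with $|\bar w-\bar t|\le t_0$. On $\mathcal S$ we use the $C^3$ coordinates $(s,t)$ with $t=\bar w$, and write $\xi=\bar\psi(s,t)$.

A small real pair $U=(\phi,\eta)\in\mathcal X^2$ defines a diffeomorphism $\Phi$ of $\Omega$ by
$$\Phi(X(s,\xi))=X(s,\xi+\chi\phi)$$
in the tubes and by the identity elsewhere. It represents the functions $y,w\in\mathcal X$ given by
$$y\circ\Phi=\hat y:=\bar y+\eta,\qquad w\circ\Phi=\hat w:=\bar w-(1-\chi)\phi.$$
Thus $\hat w=t$ on $\mathcal S$ for every $U$, while $(y,w)=(\bar y+\eta,\bar w-\phi)$ on $\Omega_0$.

Let $A_\phi\hat v:=(A(\hat v\circ\Phi^{-1}))\circ\Phi$ and
$$\mathcal N(U):=\big(A_\phi\hat y-\bar P(\hat w),\ A_\phi\hat w+\hat y-y_d\circ\Phi\big).$$
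In the tubes, the coefficients of $A_\phi$ are analytic in $\chi\phi$ and its gradient. Second derivatives of $\chi\phi$ enter linearly and multiply only $\nabla\hat v$. Outside the strips, $\bar w$ stays away from the critical levels, so $\bar P(\hat w)$ is affine in $\phi$.

Consequently, $\mathcal N$ extends holomorphically to a neighborhood of $0$ in $\mathcal X^2$, with values in $L^4(\Omega)^2$, and $\mathcal N(0)=0$. System (2.1) becomes
$$\mathcal N(U)=R_\mu(U):=\big(P_\mu(\hat w)-\bar P(\hat w),\,0\big).\tag{3.1}$$

On $\mathcal S$ we use the variables
$$V=(\psi,\hat y):=\bar V+U,\qquad\bar V:=(\bar\psi,\bar y),\qquad Z=(Z_1,Z_2,Z_3):=(V,V_s,V_t).$$
The map $\Phi$ sends $(s,t)$ to $X(s,\psi(s,t))$. By the chain rule, $\mathcal N(U)=\mathcal E(V)-(\bar P(t),0)$ on $\mathcal S$, where
$$\mathcal E(V)=\begin{pmatrix}\hat y_t/\psi_t&-1\\1/\psi_t&0\end{pmatrix}\big(\alpha_{11}V_{ss}+2\alpha_{12}V_{st}+\alpha_{22}V_{tt}\big)+\mathcal E_0.$$
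Here $(\alpha_{ij})$ is positive definite for real $Z$, and $\alpha_{ij}$ and $\mathcal E_0$ are analytic functions of $(s,t,Z)$. Solving for $V_{tt}$ turns the equation $\mathcal E(V)=(f(t),0)$ into
$$\partial_tZ=F_1(s,t,Z)\,\partial_sZ+F_2(s,t,Z)+f(t)F_3(s,t,Z).\tag{3.2}$$
The first block of this system is $\partial_tZ_1=Z_3$.

Let $\bar Z(s)$ be the value of $Z$ for $U=0$ and $t=\bar t$. There is $\rho_1>0$ such that all these coefficients are holomorphic and bounded for
$$|\operatorname{Im}s|<\rho_1,\qquad|t-\bar t|<\rho_1,\qquad|Z-\bar Z(\operatorname{Re}s)|<\rho_1.$$
We take $t_0<\rho_1/2$ so small that $|Z-\bar Z|\le\rho_1/8$ on $\mathcal S$ for $U=0$.

**Lemma 3.1.** *The derivative $\mathcal N'(0):\mathcal X^2\to L^4(\Omega)^2$ is an isomorphism.*

*Proof.* Let $\mathbf e=\chi\phi\,\partial_\xi$, which is a $C^1$ vector field with compact support. For smooth $v$,
$$\tfrac{d}{d\varepsilon}A_{\varepsilon\phi}v\big|_{\varepsilon=0}=\mathbf e\cdot\nabla Av-A(\mathbf e\cdot\nabla v).$$
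By density, this holds in the sense of distributions for $v\in W^{2,4}_{loc}$. Put
$$\dot y=\eta-\mathbf e\cdot\nabla\bar y,\qquad\dot w=-(1-\chi+\chi\,\partial_\xi\bar w)\,\phi.$$
Using (2.1) for $(\bar y,\bar w)$, we find
$$\mathcal N'(0)U=(A\dot y-g\dot w,\ A\dot w+\dot y),\qquad g=\bar P'(\bar w).$$
If $\bar\nu>0$, then $g$ is $1/\bar\nu$ times the indicator function of the inactive set. If $\bar\nu=0$, it is the density $(u_b-u_a)/|\nabla\bar w|$ on $\Sigma$.

For a right-hand side in $L^4(\Omega)^2$, Lemma 2.2 gives a unique pair $(\dot y,\dot w)\in Y^2$. The second equation shows $\dot w\in\mathcal X$. The factor $1-\chi+\chi\partial_\xi\bar w$ is positive, of class $C^2$, and equal to $1$ outside the tubes. Hence $\phi\in\mathcal X$ and $\eta=\dot y+\mathbf e\cdot\nabla\bar y\in Y$.

Finally, $\mathcal N'(0)(\phi,0)$ belongs to $L^4(\Omega)^2$. The first equation therefore gives $A\eta\in L^4(\Omega)$. $\square$

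**Lemma 3.2.** *Let $\mathbb B\subset\mathcal X^2$ be the ball of radius $\rho$ about $0$, and let $\mathbb B'$ be the closed ball of radius $\rho/2$. For every sufficiently small $\rho$ there are $\varepsilon_0,C>0$ with the following property.*

*If $R:\mathbb B\to L^4(\Omega)^2$ is holomorphic and $\sup\|R\|\le\varepsilon_0$, then $\mathcal N(U)=R(U)$ has exactly one solution $U\in\mathbb B'$. It satisfies*
$$\|U-U'\|\le C\|\mathcal N(U')-R(U')\|\qquad\text{for all }U'\in\mathbb B'.\tag{3.3}$$
*If $R$ depends holomorphically on a parameter, so does $U$.*

*Proof.* Cauchy's estimate gives $\|R'\|\le2\varepsilon_0/\rho$ on $\mathbb B'$. Choose first $\rho$ and then $\varepsilon_0$ small. Then $U\mapsto U-\mathcal N'(0)^{-1}(\mathcal N(U)-R(U))$ maps $\mathbb B'$ into itself and has Lipschitz constant $\frac12$. All claims follow from the contraction principle. $\square$

We fix $\rho$ so small that, for all $U\in\mathbb B$,
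$$|Z-\bar Z|\le\rho_1/4\quad\text{on }\mathcal S,\tag{3.4}$$
and so that Lemma 2.1(b), with a fixed $d$, applies to $P_\mu(\hat w)$ outside the strips.

**Proposition 3.3.** *There is $\mu_*>0$ such that (3.1) has a solution $U_\mu\in\mathbb B'$ for $\mu=0$ and on the half disc $\{|\mu|<2\mu_*,\ \operatorname{Re}\mu>0\}$. It is holomorphic on the half disc, tends to $0$ as $(\nu,\mu)\to(\bar\nu,0)$, and represents $v_\mu$ for real $\mu$.*

*In particular, $v_\mu\in E$ has a bounded holomorphic extension to the half disc, and*
$$\|v_\mu-v_0\|_E\le C\mu^{1/8}\qquad\text{for }0<\mu<2\mu_*.\tag{3.5}$$

*Proof.* On the strips, $R_\mu=(P_\mu(t)-\bar P(t),0)$ does not depend on $U$. Lemma 2.1 and (2.2) show that $R_\mu$ is holomorphic in $(U,\mu)$ and that $\sup_{\mathbb B}\|R_\mu-R_0\|\le C|\mu|^{1/8}$. By dominated convergence, $\sup_{\mathbb B}\|R_0\|\to0$ as $\nu\to\bar\nu$.

Now apply Lemma 3.2. For real $\mu$ the solution is real by uniqueness, so it represents the solution of (2.1). Estimate (3.3) with $U'=U_0$ gives (3.5). $\square$

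### 3.2 Analyticity along the interface

Denote by $V_\mu$ and $Z_\mu$ the strip variables of $U_\mu$.

**Lemma 3.4.** *There is $\sigma>0$ such that, for small $\mu\ge0$ and $|t-\bar t|\le t_0/2$, the function $Z_\mu(\cdot,t)$ extends holomorphically to $|\operatorname{Im}s|<\sigma$. The extension satisfies $|Z_\mu(s,t)-\bar Z(\operatorname{Re}s)|\le\rho_1/4$.*

*Proof.* Let $\kappa(t)$ be smooth, compactly supported in $|t-\bar t|<t_0$, and equal to $1$ on a neighborhood of $|t-\bar t|\le t_0/2$. Define $\mathcal N_\lambda$ by modifying $\mathcal E$ on the strips: we replace $s$ by $s+\lambda\kappa(t)$ in the coefficients, and $\partial_t$ by $\partial_t-\lambda\kappa'(t)\partial_s$. Then $\mathcal N_\lambda$ is holomorphic for small complex $\lambda$, and $\|\mathcal N_\lambda-\mathcal N\|\le C|\lambda|$ on $\mathbb B$.

Apply Lemma 3.2 with $R=R_\mu+\mathcal N-\mathcal N_\lambda$. It gives a solution $U^\lambda\in\mathbb B'$ of $\mathcal N_\lambda(U)=R_\mu(U)$ that is holomorphic in a disc $|\lambda|<\sigma$. The radius does not depend on $\mu$ or $\nu$.

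For real $\lambda$, consider the function that equals $V_\mu(s+\lambda\kappa(t),t)-\bar V(s,t)$ on the strips and $U_\mu$ elsewhere. It solves the same equation, since $R_\mu$ depends only on $t$ in the strips. For $\lambda$ near $0$ it lies in $\mathbb B'$, by continuity of translations in $W^{2,4}$. Hence it equals $U^\lambda$.

Evaluating $U^\lambda$ and its gradient at $(s,t)$ therefore continues $\lambda\mapsto Z_\mu(s+\lambda,t)$ to $|\lambda|<\sigma$. The bound follows from (3.4). $\square$

We also use the Cauchy–Kovalevskaya theorem in the following form. Prescribe Cauchy data $(V,V_t)$ at $t=t_-$, where $|t_--\bar t|\le t_0/2$, with the bounds of Lemma 3.4. Let $f$ be a fixed affine function. Then $\mathcal E(V)=(f(t),0)$ has a holomorphic solution for $|\operatorname{Im}s|<\sigma/2$ and $|t-t_-|<c$, and it satisfies $|Z-\bar Z|\le\rho_1/2$. The constant $c$ is independent of the data.

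Let $\Pi_n$ be the de la Vallée Poussin operator on $C(\mathbb T)$. It satisfies
$$\|\partial_s^k\Pi_nv\|_\infty\le3(2n)^k\|v\|_\infty.$$
If $v$ is holomorphic and bounded on a fixed complex neighborhood of $\mathbb T$, then $\|v-\Pi_nv\|_{C^2}\le Ce^{-cn}$. We approximate (3.2) by
$$\frac{dZ}{dt}=F_1\,\partial_s\Pi_nZ+F_2+fF_3.\tag{3.6}$$
This is an ordinary differential equation in $C(\mathbb T;\mathbb C^6)$. For bounded $f$ and $\|Z-\bar Z\|_\infty\le3\rho_1/4$, its right-hand side is bounded by $Cn$ and has Lipschitz constant $Cn$.

Both $Z_\mu$ and the Cauchy–Kovalevskaya solutions satisfy (3.6) up to a defect $O(e^{-cn})$. Consider two exact or such approximate solutions in this ball, with the same $f$ and the same value at $t_-$. By Gronwall's lemma, they differ at real $t$ by at most
$$C\exp\big(-cn+Cn|t-t_-|\big).\tag{3.7}$$

**Corollary 3.5.** *The restriction of $\bar w$ to either side of $\Sigma$ extends analytically across $\Sigma$.*

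*Proof.* On one side of $\bar t$, the function $\bar P$ coincides with an affine function $f$. Let $(\psi',y')$ be the Cauchy–Kovalevskaya solution for this $f$, with the data of $\bar V$ at $t=\bar t$. Letting $n\to\infty$ in (3.7) shows that it equals $\bar V$ on that side, close to $\bar t$. The $t$-component of the inverse of $(s,t)\mapsto X(s,\psi'(s,t))$ is the desired extension. $\square$

### 3.3 Winding around the origin

For a small constant $c_1>0$ and $r>0$ we set
$$\mathcal D_r:=\{z\in\mathbb C\mid|e^z|\,(1+|\operatorname{Im}z|)^2<c_1r^2\}.$$

**Theorem 3.6.** *Let Assumption 2.3 hold. There are $c_1,r_0,c,C>0$ such that, for every $r\in(0,r_0]$, there is a holomorphic function $W_r:\mathcal D_r\to E$ with $\|W_r\|_E\le C$ and*
$$\|W_r(\ln\mu)-v_\mu\|_E\le Ce^{-c/r}\qquad\text{for }0<\mu<c_1r^2.$$

*Proof.* Let $z\in\mathcal D_r$ and $\mu=e^z$. We take $c_1$ small enough for Lemma 2.1(b) with $d=r$.

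The real numbers within distance $r$ of a critical level form one or two intervals $[t_-,t_+]$, each of length between $2r$ and $4r$. We call the corresponding parts $\mathbb T\times[t_-,t_+]$ of the strips *layers*. For small $\delta$ and $r_0$ they lie in $|t-\bar t|\le t_0/2$.

Outside the layers, $R_\mu$ is holomorphic in the full disc $|\mu|<c_1r^2$. We shall cross each layer along a complex path, using the control as the independent variable.

*Step 1: The path.* Put $u_\pm=P_\mu(t_\pm)$. We first join each of these two points to the interval $(u_a,u_b)$.

- If $t_-=\nu u_a-r$, then $u_--u_a=\mu\vartheta/r$, and this has modulus at most $\sqrt{|\mu|}$. We move radially to the circle $|u-u_a|=\sqrt{|\mu|}$. We follow the circle through the angle $-\operatorname{Im}z-\operatorname{Arg}\vartheta$ and arrive at $u_a+\sqrt{|\mu|}$.
- If $t_+=\nu u_b+r$, we proceed symmetrically at $u_b$.
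- If $t_\pm$ lies between the critical levels, we join $u_\pm$ to $t_\pm/\nu$ by a segment. Its length is $O(|\mu|/r)$, and its distance from $u_a$ and $u_b$ is at least $cr$.

Connecting the two real points by a segment gives a path $\gamma_z$ from $u_-$ to $u_+$. It is bounded, avoids $u_a$ and $u_b$, and depends continuously on $z$. We claim that
$$\int_{\gamma_z}|\beta_\mu'(u)|\,|du|\le Cr.\tag{3.8}$$
To see this, use $|\beta_\mu'|\le\nu+|\mu||u-u_a|^{-2}+|\mu||u-u_b|^{-2}$.

A radial piece contributes at most $2r+C\sqrt{|\mu|}$. On the arcs and the short segments, $|\beta'_\mu|\le C$. Their length is $O(r)$, for the arcs by the definition of $\mathcal D_r$. On the real segment, the two barrier terms contribute $O(\sqrt{|\mu|})$. Its endpoints, multiplied by $\nu$, lie within $O(r)$ of $[t_-,t_+]$, so the term $\nu$ contributes $O(r)$. This proves (3.8).

*Step 2: Crossing a layer.* Substitute $t=\beta_\mu(u)$ and $f=\iota u$ in (3.6), where $\iota\in\{0,1\}$. This gives
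$$\frac{dZ^\iota}{du}=\beta_\mu'(u)\big(F_1\,\partial_s\Pi_nZ^\iota+F_2+\iota uF_3\big).\tag{3.9}$$
For $U\in\mathbb B$, we solve (3.9) along $\gamma_z$. The initial value is the trace $Z(\cdot,t_-)$ that belongs to $V=\bar V+U$.

Choose $n=\lfloor c_2/r\rfloor$ with a small constant $c_2$. By (3.4) and (3.8), both solutions exist along the whole path and stay within $\rho_1/2$ of $\bar Z$. Gronwall's lemma gives $\|Z^1-Z^0\|_\infty\le Cr$ along the path.

Let $j=(j_1,j_2,j_3)$ be the value of $Z^1-Z^0$ at $u_+$. Integrating the first block $dZ_1=Z_3\,dt$ gains one more factor $r$. Thus
$$\|j_1\|_\infty\le Cr^2,\qquad\|j_3\|_\infty\le Cr.\tag{3.10}$$

The map $(U,z)\mapsto j$ is holomorphic. Indeed, (3.9) is holomorphic in $(u,\mu,Z^\iota)$. For $z'$ near $z$, the monodromy theorem allows us to replace $\gamma_{z'}$ by $\gamma_z$, with short segments to the new endpoints attached. These endpoints depend holomorphically on $z'$.

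For real $z$ the path lies in $(u_a,u_b)$. In that case (3.9) is just (3.6) on $[t_-,t_+]$ with $f=\iota P_\mu$.

*Step 3: A holomorphic problem.* On the layer, let $Q=Q(U,z)$ be the cubic polynomial in $t$ with
$$Q=Q_t=0\ \text{ at }t_-,\qquad Q=\Pi_nj_1,\quad Q_t=\Pi_nj_3\ \text{ at }t_+.$$
From (3.10) and $n\le C/r$ we obtain
$$|Q|\le Cr^2,\qquad|\nabla Q|\le Cr,\qquad|\nabla^2Q|\le C.\tag{3.11}$$
Define
$$R(U,z):=\begin{cases}\mathcal N(U)-\mathcal E(V-Q)&\text{on the layers},\\R_\mu(U)&\text{elsewhere}.\end{cases}$$
This map is holomorphic on $\mathbb B\times\mathcal D_r$.

On a layer we have $R=\mathcal E(V)-\mathcal E(V-Q)-(\bar P(t),0)$. Hence $|R|\le C(1+r|\nabla^2V|)$ there, and the $L^4$ norm of this part is $O(r^{1/4})$. Elsewhere, $|R_\mu-R_0|\le Cr$ by Lemma 2.1(b). For small $r_0$ and $\delta$, Lemma 3.2 therefore gives a solution $U(z)\in\mathbb B'$ of
$$\mathcal N(U)=R(U,z)$$
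that is holomorphic on $\mathcal D_r$. With $U(z)=(\phi,\eta)$, we set $W_r(z):=(\bar y+\eta,\bar w-\phi)|_{\Omega_0}$.

*Step 4: Comparison for real $z$.* On each layer, let $V^0$ be the Cauchy–Kovalevskaya solution of $\mathcal E(V^0)=0$ that has the Cauchy data of $V_\mu$ at $t_-$. Let $\tilde Q$ be the cubic in $t$ for which $V^0+\tilde Q$ has the Cauchy data of $V_\mu$ at both $t_-$ and $t_+$. Define $\tilde U$ as $V^0+\tilde Q-\bar V$ on the layers and as $U_\mu$ elsewhere. Since values and gradients match, $\tilde U\in\mathcal X^2$.

The pairs $\tilde U$ and $U_\mu$ have the same trace at $t_-$. They thus give the same $j$ and the same $Q$. Let $\tilde j$ be the difference of the $Z$-variables of $V_\mu$ and $V^0$ at $t_+$. It is holomorphic and uniformly bounded for $|\operatorname{Im}s|<\sigma/2$.

Applying (3.7) with $f=P_\mu$ and with $f=0$ yields $\|j-\tilde j\|_\infty\le Ce^{-cn}$. Therefore
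$$\|\tilde j-\Pi_nj\|_{C^2}\le\|\tilde j-\Pi_n\tilde j\|_{C^2}+\|\Pi_n(\tilde j-j)\|_{C^2}\le Cn^2e^{-cn}.$$
After decreasing $c$, this gives $\|\tilde Q-Q\|_{C^2}\le Ce^{-c/r}$.

The second derivatives of $V^0$, $\tilde Q$ and $V_\mu$ are bounded on the layers. For $\tilde Q$ this follows from (3.11), and for $V_\mu$ from Lemma 3.4 and (3.2). Consequently $\|\tilde U-U_\mu\|\le Cr^{1/4}$, and so $\tilde U\in\mathbb B'$.

The residual $\mathcal N(\tilde U)-R(\tilde U,z)$ vanishes outside the layers. On the layers it equals
$$\mathcal E(V^0+\tilde Q-Q)=O(e^{-c/r}).$$
Now (3.3) gives $\|U(z)-\tilde U\|\le Ce^{-c/r}$. Since $\tilde U=U_\mu$ on $\Omega_0$, the proof is complete. $\square$

## 4 The interior point method

We reach $\mu=0$ in two linear stages. The first leads from $\mu_0$ to parameters of size $m^{-4}$, and the second from there to zero. We begin with the second.

### 4.1 Extrapolation from small parameters

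For an integer $m\ge3$, put $L=m^2$ and $\omega_j=1+j/L$ for $j=1,\dots,L$. Define
$$B(\omega):=\prod_{j=1}^L\frac{\omega-\omega_j}{\omega+\omega_j},\qquad\lambda_j:=\frac{2m\,B(m)}{(m^2-\omega_j^2)\,B'(\omega_j)}.$$

**Lemma 4.1.** *We have $\sum_j|\lambda_j|\le e^{4m^2}$. If $F$ is holomorphic and bounded on $\operatorname{Re}\omega\ge0$, with values in a Banach space, then*
$$\Big\|F(m)-\sum_{j=1}^L\lambda_jF(\omega_j)\Big\|\le e^{-2m}\sup\|F\|.$$

*Proof.* By the residue theorem, the difference equals
$$-\frac{B(m)}{2\pi i}\int_{-i\infty}^{i\infty}\frac{F(\omega)}{B(\omega)}\,\frac{2m}{\omega^2-m^2}\,d\omega.$$
On the imaginary axis $|B|=1$. The norm of this expression is therefore at most $B(m)\sup\|F\|$, and $0<B(m)\le\big(\frac{m-1}{m+1}\big)^L\le e^{-2m}$.

For the weights, note that $|B'(\omega_j)|\ge4^{-L}L^{1-L}(j-1)!\,(L-j)!$. This gives $\sum_j|B'(\omega_j)|^{-1}\le\frac12(8e)^L$. Since $2m/(m^2-4)<2$, the first claim follows. $\square$

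With a parameter $\varkappa\ge1$, we define
$$\hat\mu:=(\varkappa m^2)^{-2},\qquad\hat\mu_j:=\hat\mu\,e^{-\omega_j}(1+\omega_j)^{-2}\in[\hat\mu/67,\hat\mu].$$

**Theorem 4.2.** *Let Assumption 2.3 hold. For all sufficiently large $\varkappa$ and all $m\ge3$,*
$$\Big\|v_0-\sum_{j=1}^L\lambda_jv_{\hat\mu_j}\Big\|_E\le Ce^{-m/8}.$$

*Proof.* Let $z(\omega)=\ln\hat\mu-\omega-2\ln(1+\omega)$. For $\operatorname{Re}\omega\ge0$ we have
$$|e^{z}|(1+|\operatorname{Im}z|)^2\le\hat\mu\,\frac{(1+\pi+|\operatorname{Im}\omega|)^2}{|1+\omega|^2}<27\hat\mu.$$
Define $r$ by $c_1r^2=27\hat\mu$. Then $1/r$ is a fixed multiple of $\varkappa m^2$, and $z$ maps the closed right half plane into $\mathcal D_r$.

Apply Lemma 4.1 to $F=W_r\circ z$. By Theorem 3.6, the values of $F$ at $\omega_j$ and at $m$ may be replaced by the corresponding points of the central path. The last of these belongs to a parameter below $e^{-m}$, so (3.5) applies to it. The total error is at most
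$$Ce^{-2m}+C(1+e^{4m^2})\,e^{-c\varkappa m^2}+Ce^{-m/8}.$$
For large $\varkappa$ the last term dominates. $\square$

### 4.2 A single step from a fixed parameter

Let $\mu_0>0$ be arbitrary. We choose a domain $G$ on which $v_\mu\in E$ is holomorphic and bounded.

- If $\mu_0\le\mu_*$, let $G$ be the disc $|\mu-\mu_0|<\mu_0$. Proposition 3.3 applies on it.
- Otherwise, let $G$ be the union of the disc $|\mu-\mu_*|<\mu_*$ and the $d_1$-neighborhood of the segment $[\mu_*,\mu_0]$. For small $d_1<\mu_*/2$, the path is holomorphic and bounded on this neighborhood, by the observation after Lemma 2.2. The two extensions agree on the intersection, which is convex and contains a real interval.

In both cases $G$ is star-shaped and symmetric about the real axis. Let $\Lambda$ be the conformal map of the unit disc onto $G$ with $\Lambda(0)=\mu_0$ and $\Lambda'(0)<0$. It maps $[0,1)$ onto $(0,\mu_0]$. Near $0$ the boundary of $G$ is a circular arc, so $\Lambda$ extends conformally across $1$ by reflection. Hence
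$$\Lambda^{-1}(\mu)\le1-c\mu\qquad\text{for }0<\mu\le\mu_0.\tag{4.1}$$

Expand $v_{\Lambda(\zeta)}=\sum_{k\ge0}a_k\zeta^k$. Each $a_k$ is a linear combination of the derivatives of the central path at $\mu_0$ of order at most $k$. We set
$$M:=\lceil\varkappa^3m^6\rceil,\qquad\gamma_k:=\sum_{j=1}^L\lambda_j\big(\Lambda^{-1}(\hat\mu_j)\big)^k.\tag{4.2}$$
If $\mu_0\le\mu_*$, then $\Lambda(\zeta)=\mu_0(1-\zeta)$ and everything is explicit:
$$a_k=\frac{(-\mu_0)^k}{k!}\,\partial_\mu^kv_\mu\big|_{\mu=\mu_0},\qquad\gamma_k=\sum_{j=1}^L\lambda_j\Big(1-\frac{\hat\mu_j}{\mu_0}\Big)^k.$$

**Theorem 4.3.** *Let Assumption 2.3 hold, let $\Omega_0\subset\bar\Omega\setminus\Sigma$ be compact, and let $\mu_0>0$. There are $\delta,\varkappa_0,C>0$ such that*
$$\Big\|(y^*,w^*)-\sum_{k=0}^M\gamma_ka_k\Big\|_{L^\infty(\Omega_0)}\le Ce^{-m/8}$$
*for all $\varkappa\ge\varkappa_0$, all $m\ge3$, and all $\nu\ge0$ with $|\nu-\bar\nu|\le\delta$. For fixed $\varkappa$, the right-hand side is at most $C\exp(-cM^{1/6})$.*

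*Proof.* Cauchy's estimate gives $\|a_k\|_E\le C$. By (4.1), truncating the series at $\zeta=\Lambda^{-1}(\hat\mu_j)$ after the term of order $M$ causes an error of at most $C\hat\mu^{-1}e^{-c\hat\mu M}$. Since $\hat\mu M\ge\varkappa m^2$, we obtain
$$\Big\|\sum_j\lambda_jv_{\hat\mu_j}-\sum_{k=0}^M\gamma_ka_k\Big\|_E\le Ce^{4m^2}\varkappa^2m^4e^{-c\varkappa m^2}\le Ce^{-m}$$
for large $\varkappa$. Theorem 4.2 finishes the proof. $\square$

**Remark 4.4.** Proposition 3.3 alone cannot give such a result. The functions $\varepsilon e^{-\mu/\varepsilon}$ are uniformly Lipschitz on $\operatorname{Re}\mu\ge0$ and are exponentially small near $\mu_0$, yet they equal $\varepsilon$ at the origin. The continuation to large $|\arg\mu|$ in Theorem 3.6 is what excludes this behavior.

## 5 Discretization

### 5.1 The optimality system

Let $d(x)$ be the distance from $x$ to the corners of $\Omega$. We use conforming, uniformly shape-regular triangulations $\tau_p$ with geometric grading. Elements at a corner have diameter $h_K\simeq2^{-p}$. On all other elements, $h_K\simeq d(x)$ for $x\in K$. There are $O(p)$ elements, and the mesh is unrelated to $\Sigma$.

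Let $Y_p\subset Y$ consist of the continuous piecewise polynomials of degree $p$. Let $(\cdot,\cdot)_h$ be an elementwise quadrature rule with positive weights and $O(p^2)$ nodes per element that is exact for degree $2p$. Following [21], we represent the control by its values at the quadrature nodes. The total number of unknowns is $N=O(p^3)$.

The optimality system of the discrete barrier problem is
$$a(y^h,v)=(P_\mu(w^h),v)_h,\qquad a(w^h,v)=(y_d-y^h,v)_h\qquad\forall v\in Y_p.\tag{5.1}$$
For $\mu>0$ it has exactly one real solution $v_\mu^h=(y^h_\mu,w^h_\mu)\in Y_p^2$.

We only need regularity near the fixed parameter. Let $G_0\subset G$ be a small closed disc centered at $\mu_0$.

**Lemma 5.1.** *Let $\mu\in G_0$, and let $v$ be one of the functions $y_\mu$, $w_\mu$, $P_\mu(w_\mu)$, $y_d$. There is a continuous piecewise polynomial $v_p$ of degree $p$, which vanishes on $\Gamma$ if $v$ does, such that*
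$$\|v-v_p\|_{H^1(\Omega)}+\|v-v_p\|_{L^\infty(\Omega)}\le Ce^{-bp}.$$
*The constants do not depend on $\mu$, $\nu$ or $p$.*

*Proof.* We use the classical analyticity theorem of [7, 17]. Let a bounded function solve a system $\Delta\tilde v=f(x,\tilde v)$ on the unit disc, or on the unit half disc with homogeneous Dirichlet or Neumann data on the flat part. Suppose that $f$ is holomorphic and bounded on a complex $\varepsilon$-neighborhood of the graph of $\tilde v$. Then $|D^k\tilde v|\le C^{k+1}k!$ on the concentric set of half the radius. The constant depends only on $\varepsilon$ and on the bounds for $\tilde v$ and $f$.

We apply this to
$$\tilde v(x)=\ell^{-\alpha}\big(v_\mu(x_0+\ell x)-v_\mu(x_0)\big),\qquad\ell=c\,d(x_0),$$
on interior discs and on half discs centered at $x_0\in\Gamma$. These functions are uniformly bounded because $v_\mu\in C^{0,\alpha}(\bar\Omega)^2$. Their nonlinearities are uniformly holomorphic and bounded if $G_0$ is small. Scaling back, and composing with $P_\mu$ for the third function, gives
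$$|D^kv(x)|\le C^{k+1}k!\,d(x)^{\alpha-k},\qquad k\ge1.$$

For functions in $C^{0,\alpha}(\bar\Omega)$ with these bounds, the claim is the standard $hp$ approximation result on geometric meshes, see [15, Chapter 3] and [19, Chapter 4]. $\square$

**Lemma 5.2.** *If $G_0$ is small enough and $p$ is large enough, then $v_\mu^h$ extends holomorphically to $G_0$, and*
$$\|v_\mu-v_\mu^h\|_{L^\infty(\Omega)}\le Ce^{-bp}\qquad\text{for }\mu\in G_0.$$

*Proof.* On each element, $\|v\|_{L^\infty(K)}\le C(p^2/h_K)^{2/q}\|v\|_{L^q(K)}$ for $v\in Y_p$. Taking $q$ large and using Sobolev's embedding, we get
$$\|v\|_{L^\infty(\Omega)}\le C_\varepsilon e^{\varepsilon p}\|v\|_{H^1(\Omega)}\qquad\text{for every }\varepsilon>0.\tag{5.2}$$

Let $S_h:L^2(\Omega)\to Y_p$ be the Galerkin solution operator. Define $\pi_hf\in Y_p$ by $(\pi_hf,v)_{L^2}=(f,v)_h$ for all $v\in Y_p$. Then (5.1) is equivalent to $y^h=S_h\pi_hP_\mu(w^h)$ together with
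$$\mathcal G_\mu(w^h):=w^h+S_h^2\pi_hP_\mu(w^h)-S_h\pi_hy_d=0.$$

*Consistency.* The Ritz projection $\tilde w_\mu=S_h(y_d-y_\mu)$ is holomorphic in $\mu$. By Lemma 5.1, Céa's lemma and (5.2), it is exponentially close to $w_\mu$ in $H^1\cap L^\infty$. Let $u_p$ be the approximant of $u_\mu=P_\mu(w_\mu)$ from Lemma 5.1. The quadrature is exact and positive, so for $v\in Y_p$
$$|(P_\mu(\tilde w_\mu),v)_h-(u_\mu,v)_{L^2}|\le|(P_\mu(\tilde w_\mu)-u_p,v)_h|+|(u_p-u_\mu,v)_{L^2}|\le Ce^{-bp}\|v\|_{L^2}.$$
The target $y_d$ is treated in the same way. Céa's lemma for $y_\mu$ now yields $\|\mathcal G_\mu(\tilde w_\mu)\|_{H^1}\le Ce^{-bp}$.

*Stability.* Let $g=P'_{\mu_0}(w_{\mu_0})\ge0$. The operator $T:v\mapsto\pi_h(gv)$ is symmetric, positive semidefinite and uniformly bounded on $Y_p$ with respect to $L^2$. Therefore
$$(I+S_h^2T)^{-1}=I-S_h(I+S_hTS_h)^{-1}S_hT$$
is uniformly bounded with respect to $H^1$.

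Consider the $H^1$ ball of radius $e^{-bp/2}$ about $\tilde w_\mu$ in $Y_p$. On this ball, (5.2) shows that $\|P_\mu'(v)-g\|_\infty$ is as small as we wish, provided $G_0$ is small and $p$ is large. The simplified Newton iteration with the operator $I+S_h^2T$ is thus a contraction of the ball.

Its fixed point is holomorphic in $\mu$ and lies within $Ce^{-bp}$ of $\tilde w_\mu$. For real $\mu$ it is real, and hence equals $w^h_\mu$. The same $H^1$ bound follows for $y_\mu^h-S_hu_\mu$. A last application of (5.2) gives the claim. $\square$

### 5.2 A method with one nonlinear solve

Let $a_k^h$ be the Taylor coefficients of $v^h_{\Lambda(\zeta)}$ at $\zeta=0$. At each quadrature node, the relation $u=P_\mu(w)$ is the polynomial equation
$$(\nu u-w)(u-u_a)(u_b-u)+\mu(2u-u_a-u_b)=0.$$
Insert the power series into this equation and into (5.1), and compare coefficients of $\zeta^k$. The result is a linear system for $a_k^h$ and the corresponding coefficient of the control. Its matrix is the Newton matrix at $\mu_0$, the same for all $k\ge1$. Its right-hand side consists of Cauchy products of lower coefficients.

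---

**Algorithm 1** Interior point method with a fixed barrier parameter

1. Given $m$ and $\varkappa$, set $M=\lceil\varkappa^3m^6\rceil$ and $p=\lceil\varkappa M\rceil$.
2. Solve (5.1) for $\mu=\mu_0$ and factorize the Newton matrix at the solution.
3. Compute $a_1^h,\dots,a_M^h$ by successive solves with this matrix.
4. Return $(\tilde y,\tilde w):=\sum_{k=0}^M\gamma_ka_k^h$, with the weights (4.2).

---

**Theorem 5.3.** *Under the assumptions of Theorem 4.3, and after increasing $\varkappa_0$, the output of Algorithm 1 in exact arithmetic satisfies*
$$\|y^*-\tilde y\|_{L^\infty(\Omega_0)}+\|w^*-\tilde w\|_{L^\infty(\Omega_0)}\le Ce^{-m/8}.$$
*This holds uniformly for $\nu\ge0$ with $|\nu-\bar\nu|\le\delta$. For fixed $\varkappa\ge\varkappa_0$, the right-hand side is at most $C\exp(-cN^{1/18})$.*

*Proof.* Choose $\rho_0\in(0,1)$ such that $\Lambda$ maps $|\zeta|\le\rho_0$ into $G_0$. Lemma 5.2 and Cauchy's estimate give $\|a_k-a_k^h\|_\infty\le C\rho_0^{-k}e^{-bp}$. Since $|\gamma_k|\le e^{4m^2}$, we have
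$$\sum_{k=0}^M|\gamma_k|\,\|a_k-a_k^h\|_\infty\le C(M+1)\,e^{4m^2}\rho_0^{-M}e^{-b\varkappa M}\le Ce^{-m}$$
for large $\varkappa$. Combine this with Theorem 4.3 and note that $N=O(p^3)=O(m^{18})$. $\square$

### 5.3 Recovery of the control

We now take $\nu=\bar\nu$. Call a side of $\Sigma$ *good* if it is the inactive side ($\nu>0$) or the side where $w^*>0$ ($\nu=0$).

Fix a small $\theta>0$. Choose finitely many points $x_i$ on the good side, at distance between $2\theta$ and $4\theta$ from $\Sigma$, such that the discs $B_{5\theta}(x_i)$ cover the $\theta$-neighborhood of $\Sigma$. This requires knowledge of $\Sigma$ only up to a fixed fraction of $\theta$, and the choice does not depend on $m$.

Run Algorithm 1 for
$$\Omega_0=\{x\in\bar\Omega\mid\operatorname{dist}(x,\Sigma)\ge\theta\}.$$
There is an absolute constant $C_0>1$ such that all polynomials $q$ of degree at most $k$ satisfy
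$$\|q\|_{L^\infty(B_{5\theta})}\le C_0^{k+1}\,\theta^{-1}\|q\|_{L^2(B_\theta)}.\tag{5.3}$$
Let $q_i$ be the $L^2(B_\theta(x_i))$ projection of $\tilde w$ onto the polynomials of degree $k=\lfloor m/(16\ln C_0)\rfloor$. We define
$$\tilde u(x):=\begin{cases}P_0(q_i(x))&\text{if }i\text{ is the first index with }x\in B_{5\theta}(x_i),\\P_0(\tilde w(x))&\text{if there is no such index}.\end{cases}$$
This control is admissible by construction.

**Theorem 5.4.** *Let Assumption 2.3 hold, let $\nu=\bar\nu$ and $\mu_0>0$. Fix $\theta$ sufficiently small and then $\varkappa$ sufficiently large. There are $c,C>0$ such that the following holds in exact arithmetic.*

*(a) If $\nu>0$, then*
$$\|u^*-\tilde u\|_{L^\infty(\Omega)}\le C\exp(-cN^{1/18}).$$

*(b) If $\nu=0$, then $\tilde u=u^*$ outside the $C\exp(-cN^{1/18})$-neighborhood of $\Sigma$. In particular, $\|u^*-\tilde u\|_{L^1(\Omega)}\le C\exp(-cN^{1/18})$.*

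*Proof.* Let $w^+$ be the analytic extension of $w^*$ from the good side, given by Corollary 3.5. There is $\rho_2>0$ such that $w^+$ is holomorphic and bounded on the complex ball of radius $\rho_2$ about every point sufficiently close to $\Sigma$.

The functions $w^+$ and $w^*$ have the same value and the same nonzero gradient on $\Sigma$. On the other side of $\Sigma$, both therefore lie beyond the critical level, where $P_0$ is constant. It follows that $P_0(w^+)=u^*$ almost everywhere near $\Sigma$. We take $\theta$ so small that these properties hold on all discs $B_{5\theta}(x_i)$ and that $10C_0\theta\le\rho_2$.

Let $T_i$ be the Taylor polynomial of $w^+$ of degree $k$ at $x_i$. Then
$$|w^+-T_i|\le C(2C_0)^{-k}\qquad\text{on }B_{5\theta}(x_i).$$
On $B_\theta(x_i)\subset\Omega_0$ we have $w^+=w^*$. Moreover, $q_i-T_i$ is the projection of $\tilde w-T_i$. Theorem 5.3 and (5.3) thus give
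$$\|q_i-w^+\|_{L^\infty(B_{5\theta}(x_i))}\le C\,C_0^k\big(e^{-m/8}+(2C_0)^{-k}\big)\le Ce^{-cm}.$$
Points outside all discs belong to $\Omega_0$, where Theorem 5.3 applies directly.

For $\nu>0$ the function $P_0$ is Lipschitz continuous, which proves (a). For $\nu=0$, we have $|w^+|\ge c\operatorname{dist}(\cdot,\Sigma)$ on the discs and $|w^*|\ge c$ on $\Omega_0$. The computed sign is therefore correct wherever $\operatorname{dist}(\cdot,\Sigma)>Ce^{-cm}$. This proves (b). $\square$

**Remark 5.5.** The weights depend on the problem only through $\varkappa$ and, if $\mu_0>\mu_*$, through the two numbers $\mu_*$ and $d_1$ that define $G$. Choosing $\varkappa=\ln m$ removes the first dependence for large $m$, at the price of logarithmic factors in $M$ and $N$. We give no computable bounds for $\mu_*$, $d_1$ or $\theta$.

The bound $e^{4m^2}$ for the weights also indicates how strongly errors in the coefficients $a_k^h$ can be amplified. The working precision must therefore grow with $m$. We do not claim that the exponents $1/6$ and $1/18$ are optimal.
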